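# Identifying Periodic Traffic Light Plans from a Few Vehicles per Day

Claude

*Autonomous unpublished manuscript*

***Abstract*— A periodic traffic light plan often starts at a different, unknown time on each day. When only a few vehicles are sampled daily, the plan must be learned from the relative crossing times of vehicles on the same day. We ask how many vehicles must be seen together, and show that the length of the red light gives the answer. Consider single-movement plans whose crossing rate is constant (for instance zero) on an interval covering a fraction $r$ of the cycle. Among these plans, the joint distribution of $k\ge3$ vehicles determines every plan up to a shift if and only if $r>2/(k+1)$. With a Poisson number of vehicles per day, of mean $\gamma\le1$, the worst-case number of days needed for a fixed small error is of order $\gamma^{-\max\{3,\lfloor 2/r\rfloor\}}$. If competing plans are unrestricted, the threshold becomes $3/(k+1)$. We also study a discrete model with $B$ bins, $\rho$ consecutive empty bins and shifts by whole bins. There, $2B/(\rho+1)$ vehicles can be necessary, while $\lceil B/\rho\rceil+1$ suffice whenever $B$ is prime.**

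## I. Introduction

Crossing times collected by navigation applications can reveal the plan that a traffic light operates. Rottenstreich et al. [1] observed that the plan starts at an arbitrary time on each day. They estimated these day shifts by correlating the crossing times of pairs of days, which requires enough vehicles on each day. When days contain only a few sampled vehicles, individual shifts cannot be recovered accurately. The plan may still be learned, since the time differences within a day do not depend on its shift. Related work on shifted Poisson processes [2] assumes a known distribution of the shifts.

The information carried by $k$ vehicles of one day is the $k$-th order autocorrelation of the plan, also called its $k$-deck. All the decks together determine a signal up to a shift [3], but no fixed order suffices for all periodic signals [4]. Order three suffices if no Fourier coefficient vanishes. It also suffices for compactly supported signals on the line [5], [6], which covers plans that have no crossings during more than half of the cycle. In multi-reference alignment, the required order governs the sample complexity, both for generic signals and in the worst case [7], [8]. Recent bounds on this order for finite groups depend on the set of nonzero Fourier coefficients [9], [10], [11].

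That set is not known in advance for a traffic light. What is known is that *each movement is stopped for a while in every cycle*. We are not aware of earlier bounds that use this property when the stop covers at most half of the cycle.

**Contributions.** We find the exact number of vehicles that identifies all single-movement plans with a red interval of a given length (Theorems 1 and 2). The result allows a constant background rate during red and assumes nothing about the remainder of the cycle. We derive the resulting order of the number of days (Theorem 3). For the discrete model, we determine the number of vehicles up to an additive one when the number of bins is prime (Theorem 4). For long intervals of empty bins, it is about half of what a composite number of bins can require.

**Terminology.** Time is measured in cycles, so it lies in $\mathbb T=\mathbb R/\mathbb Z$.

*Plan* - A tuple $\Lambda=(\Lambda_1,\dots,\Lambda_J)$ of nonnegative measures on $\mathbb T$ with total mass one. The measure $\Lambda_a$ describes the crossing times of movement $a$. The setting of [1] is $J=1$.

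*Equivalent plans* - Plans that differ by one shift, common to all movements.

*Flat interval* - An open arc on which $\Lambda_a$ is a constant multiple of Lebesgue measure. A red light gives a flat interval. The constant may be positive, for instance because of spurious detections.

*Uniform movement* - A movement for which $\Lambda_a$ is a constant multiple of Lebesgue measure on all of $\mathbb T$, possibly zero.

TABLE I. Summary of the Main Notations

| Symbol | Meaning |
|---|---|
| $r,r'$ | lengths of flat intervals, as fractions of the cycle |
| $k$ | number of vehicles observed together |
| $m$ | number of days |
| $\gamma$ | mean number of vehicles per day |
| $B,\rho$ | number of bins and of consecutive empty bins |
| $e(u)$ | $\exp(2\pi\sqrt{-1}\,u)$ |

## II. The Plan Identification Problem

The vehicles of day $i$ are drawn independently from $\Lambda$, and their times are then shifted by an unknown $s_i\in\mathbb T$. Let $\hat\Lambda_a(n)=\int e(-n\tau)\,d\Lambda_a(\tau)$. The *$k$-deck* of $\Lambda$ is the family of products

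$$\hat\Lambda_{a_1}(n_1)\cdots\hat\Lambda_{a_k}(n_k),\qquad n_1+\dots+n_k=0, \tag{1}$$

over all movements $a_1,\dots,a_k$ and integers $n_1,\dots,n_k$ with zero sum.

Consider the joint distribution of $k$ vehicles on a day with a uniformly random shift. Its Fourier coefficients are the products (1), and its remaining coefficients vanish. The $k$-deck is therefore equivalent to this distribution, and it determines all decks of lower order.

**Problem Statement.** Given the length of a flat interval, find the least $k$ for which the $k$-deck determines every plan up to equivalence.

**Example 1.** *Let the cycle time be 80 seconds, and let vehicles cross only at seconds $20,40,60$. Consider the probabilities $(\frac16,\frac36,\frac26)$ and $(\frac26,\frac36,\frac16)$. Both plans are red for half of the cycle, and they are not equivalent. Their Fourier coefficients have equal moduli and vanish for $n\equiv2 \pmod 4$. Up to order, the only triples that contribute to (1) are then $(0,0,0)$ and $(0,1,-1)$ modulo 4, so the 3-decks agree. If the shifts are uniformly random, no number of days with three vehicles each can tell these plans apart.*

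Our main result shows that a sufficiently long flat interval rules out every such ambiguity.

**Theorem 1.** *Let $k\ge3$, and let $\Lambda,\Lambda'$ be plans with the same $k$-deck. Suppose that some movement is non-uniform in $\Lambda$ and has a flat interval of length $r>0$ in $\Lambda$. Then $\Lambda$ and $\Lambda'$ are equivalent in each of the following cases.*

*(a) The same movement has a flat interval of length $r'>0$ in $\Lambda'$, and $r+r'>4/(k+1)$.*

*(b) $r>3/(k+1)$, with no assumption on $\Lambda'$.*

*The same holds for tuples of finite real signed measures whose decks of orders $1,\dots,k$ agree.*

The positions and levels of the two flat intervals may differ. For $J=1$, non-uniformity need not be assumed, since the 2-deck determines the uniform plan. Neither constant can be lowered.

**Theorem 2.** *Let $k\ge3$ and $J=1$.*

*(a) There are two non-equivalent plans with the same $k$-deck, each with no crossings on an open arc of length $2/(k+1)$.*

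*(b) For every $r<3/(k+1)$ there are two non-equivalent plans with the same $k$-deck, one of which has a flat interval of length $r$.*

Theorem 1 is proved in Section III and Theorem 2 in Appendix C. For $0<r<1$, let $\mathcal P_r$ be the family of single-movement plans with a flat interval of length $r$. The two theorems show that, for $k\ge3$, the $k$-deck identifies all plans within $\mathcal P_r$ exactly when $k$ is at least

$$K(r):=\max\{3,\lfloor 2/r\rfloor\}. \tag{2}$$

Order two never suffices, since a plan and its mirror image have the same 2-deck.

**Example 2.** *With a cycle time of 90 seconds, a movement that is red for 60 seconds is identified within $\mathcal P_{2/3}$ by three vehicles. A main road that is red for 20 seconds has $r=2/9$ and requires nine vehicles in the worst case. Thirteen vehicles suffice to distinguish it from all other plans, with or without a red light.*

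## III. The Three-Step Identification Argument

### A. Overview of the Argument

Suppose that $\Lambda,\Lambda'$ have the same $k$-deck and are not equivalent. We bound the lengths of their flat intervals in three steps.

- **Step I** - Find a cycle of frequencies, of length $\ell>k$, along which the phase differences of the two plans are inconsistent.
- **Step II** - Show that an integer can be adjacent to only a few vertices of a shortest such cycle.
- **Step III** - Multiply $\ell$ entire functions, one for each vertex. Step II forces the product to have many zeros, while the flat intervals limit their number.

We use only that the measures are real and that their decks of orders $1,\dots,k$ agree.

### B. Step I - from equal decks to an inconsistent cycle

The reduction to phases is standard (see [6]). Write $\hat\Lambda(n)\in\mathbb C^J$ for the vector of Fourier coefficients, and let

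$$S=\{n\in\mathbb Z:\hat\Lambda(n)\ne0\}\cup\{0\}.$$

The measures are real, so $S=-S$. The 2-decks give $\hat\Lambda(n)\hat\Lambda(n)^*=\hat\Lambda'(n)\hat\Lambda'(n)^*$. Hence both vectors vanish for $n\notin S$, and

$$\hat\Lambda'(n)=\varphi(n)\hat\Lambda(n),\qquad|\varphi(n)|=1\qquad(n\in S).$$

Here $\varphi(-n)=\varphi(n)^{-1}$, and the 1-decks allow us to take $\varphi(0)=1$.

**Definition 1 (Consistent cycle).** *A cycle of length $\ell$ is a sequence $n_1,\dots,n_\ell\in S$ with zero sum. It is consistent if $\varphi(n_1)\cdots\varphi(n_\ell)=1$.*

Every cycle of length at most $k$ is consistent. To see this, discard its zero terms, choose for each remaining term a movement with a nonzero coefficient, and compare the two products (1).

Suppose that all cycles were consistent. Then $\sum n_i\mapsto\prod\varphi(n_i)$ would be a well-defined character of the subgroup of $\mathbb Z$ generated by $S$. Every such character has the form $n\mapsto e(-ns)$, so $\Lambda'$ would be $\Lambda$ shifted by $s$.

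We may therefore fix a shortest inconsistent cycle $n_1,\dots,n_\ell$. It satisfies

$$\ell\ge k+1,\qquad \omega:=\varphi(n_1)\cdots\varphi(n_\ell)\ne1 .$$

Its vertices are the partial sums $v_i=n_1+\dots+n_i$ for $1\le i\le\ell$.

### C. Step II - counting neighbors on the cycle

In a graph, a vertex has at most three neighbors on a shortest path. This is the usual way to bound the diameter by the minimum degree [12]. We need a version of it for inconsistent cycles, and an extension from a vertex to an edge.

**Lemma 1.** *Let $n$ be an integer.*

*(a) There are at most three indices $1\le i\le\ell$ with $n-v_i\in S$.*

*(b) For each $t\in S$, there are at most four indices $1\le i\le \ell$ with $n-v_i\in S\cup(S+t)$.*

The proof appears in Appendix A.

### D. Step III - from flat intervals to zeros of entire functions

Say that an entire function $H$ has *width at most $L$* if there are constants $A,N$ with

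$$|H(z)|\le A(1+|z|)^N\exp(\pi L|\operatorname{Im}z|)\qquad(z\in\mathbb C).$$

Widths add under multiplication and are unchanged by real translations. The next lemma is a classical consequence of Jensen's formula. We include its proof in Appendix B.

**Lemma 2.** *If $H\not\equiv0$ has width at most $L$ and vanishes to order at least $q$ at every integer, then $q\le L$.*

*Proof of Theorem 1:* Shifting a plan changes neither its decks nor its equivalence class. We may thus assume, before applying Step I, that the given flat intervals are centered at $1/2$.

Let $a$ be the given movement, and let $b$ be its level on the flat interval of $\Lambda$. The measure $\mu=\Lambda_a-b\,d\tau$ is supported on $[-\frac{1-r}2,\frac{1-r}2]$. Regard it as a measure on this real interval, and put

$$F(z)=z\int e(-z\tau)\,d\mu(\tau).$$

The function $F$ has width at most $1-r$, and $F(n)=n\hat\Lambda_a(n)$ for every integer $n$. It vanishes at all integers outside $S$. Since the movement is non-uniform, $F(n)\neq0$ for some integer $n$.

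*Case (b).* The product $\prod_{i=1}^{\ell}F(z-v_i)$ is not identically zero and has width at most $\ell(1-r)$. By Lemma 1(a), it vanishes to order at least $\ell-3$ at every integer. Lemma 2 gives $\ell-3\le\ell(1-r)$. Hence $r\le3/\ell\le3/(k+1)$, a contradiction.

*Case (a).* Define $G$ from $\Lambda'_a$ in the same way. It has width at most $1-r'$, vanishes at all integers outside $S$, and satisfies $G(n)=\varphi(n)F(n)$ on $S$. In particular, $G\not\equiv0$. For $t\in S$ let

$$W_t(z)=\varphi(t)F(z)G(z-t)-G(z)F(z-t). \tag{3}$$

This function has width at most $2-r-r'$ and the following three properties.

First, $W_t$ vanishes at every integer $n$. If $n\notin S$ or $n-t\notin S$, both terms in (3) vanish. Otherwise

$$W_t(n)=F(n)F(n-t)\big(\varphi(t)\varphi(n-t)-\varphi(n)\big)=0,$$

because the cycle $(t,n-t,-n)$ is consistent.

Second, $W_t$ vanishes to order at least two at every integer outside $S\cup(S+t)$. At such an integer, both factors of each term in (3) vanish.

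Third, $W_t\not\equiv0$ for some $t\in\{n_1,\dots,n_\ell\}$. Otherwise the meromorphic function $Q=G/F$ would satisfy $Q(z)=\varphi(n_i)Q(z-n_i)$ for all $i$. Applying these identities in turn gives $Q=\omega Q$, which is impossible because $Q\not\equiv0$ and $\omega\ne1$.

Fix such a $t$ and consider $\prod_{i=1}^{\ell}W_t(z-v_i)$. By Lemma 1(b) and the first two properties, it vanishes to order at least $2\ell-4$ at every integer. Lemma 2 gives $2\ell-4\le\ell(2-r-r')$. Hence $r+r'\le4/\ell\le4/(k+1)$, a contradiction. ∎

### E. Intersections with Conflicting Movements

Theorem 1 needs a flat interval in just one movement, yet it identifies all of them. This is useful because two conflicting movements cannot both be green for most of the cycle.

**Corollary 1.** *Consider plans with $J\ge2$ in which movements 1 and 2 are non-uniform, each is flat outside a single closed green arc, and these two arcs are disjoint. Any two such plans with the same 3-deck are equivalent.*

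*Proof:* Two disjoint closed arcs have total length less than one. The lengths of the flat intervals therefore satisfy $r_1+r_2>1$ in the first plan and $r_1'+r_2'>1$ in the second. Thus $r_a+r_a'>1$ for some $a\in\{1,2\}$, and Theorem 1(a) applies with $k=3$. ∎

## IV. Dependence on the Sampling Rate and on the Bins

### A. The Number of Days

As in [1], suppose that the numbers of vehicles on different days are independent Poisson variables. We take their means to be a common known value $\gamma$. The shifts $s_1,\dots,s_m$ are arbitrary. The error is measured by $d(\Lambda,\Lambda')$, the minimum over all shifts of $\Lambda'$ of its Wasserstein-1 distance from $\Lambda$.

**Theorem 3.** *Let $0<r<1$, $0<\gamma\le1$ and $K=K(r)$.*

*(a) For every $\epsilon>0$ there is a constant $A=A(r,\epsilon)$ with the following property. If $m\ge A\gamma^{-K}$, some estimator has error at most $\epsilon$ with probability at least $1-\epsilon$, for every plan in $\mathcal P_r$ and all day shifts.*

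*(b) There is a constant $\epsilon_0=\epsilon_0(r)>0$ with the following property. If $m\le\gamma^{-K}$, every estimator has error greater than $\epsilon_0$ with probability at least $5/12$, for some plan in $\mathcal P_r$ and some day shifts.*

The proof, in Appendix D, follows the moment-matching scheme used for Gaussian noise in [7], [8]. Theorems 1 and 2 supply the exponent. The constant $A$ comes from compactness and is not explicit, and we make no claim about the running time of the estimator.

### B. The Number of Bins

The analysis in [1] divides the cycle into $B$ bins and approximates the shifts by whole numbers of bins. We now treat this discrete model as exact. A vector $x\in\mathbb R^{\mathbb Z_B}$ is viewed as a measure with mass $x(j)$ at $j/B$. Its Fourier coefficients have period $B$, so the sums in (1) may be taken modulo $B$.

For $1\le\rho<B$, let $\kappa(B,\rho)$ be the least $k\ge3$ with the following property: any two real vectors that each have $\rho$ cyclically consecutive zeros, and whose decks of orders $1,\dots,k$ agree, are cyclic shifts of each other.

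**Theorem 4.** *(a) For all $1\le\rho<B$,*

$$\lceil B/\rho\rceil\le\kappa(B,\rho)\le\max\{3,\lfloor 2B/(\rho+1)\rfloor\}.$$

*The upper bound is attained whenever $\rho$ is odd and $(\rho+1)/2$ divides $B$.*

*(b) If $B$ is prime, then $\kappa(B,\rho)\le\lceil B/\rho\rceil+1$.*

*All these statements also hold if $\kappa$ is defined using probability vectors only.*

The proof is given in Appendix E. Part (b) does not follow from counting nonzero frequencies. A vector with $\rho$ consecutive zeros may have only about $\rho$ of them, and a set of about $\rho$ frequencies can require order about $2B/\rho$ even for prime $B$ [9]. Our proof uses that both vectors have empty bins.

**Example 3.** *For 19 consecutive empty bins, $\kappa(90,19)=9$, whereas $\kappa(89,19)$ is 5 or 6.*

## V. Conclusions

We related the length of a red light to the number of vehicles that must be seen on one day to identify a plan. For single-movement plans with a flat interval of length $r$, this number is $\max\{3,\lfloor2/r\rfloor\}$. It is also the exponent in the number of days needed at low sampling rates. These are worst-case statements, and three vehicles suffice for any plan without vanishing Fourier coefficients. We have not decided the boundary case $r=3/(k+1)$ of Theorem 1(b), or closed the gap of one for prime $B$. It would also be useful to find an efficient estimator with an explicit dependence on the accuracy.

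## Appendix

### A. Proof of Lemma 1

*Proof:* Extend the sequence $n_i$ periodically, and let $c_i=\varphi(n_1)\cdots\varphi(n_i)$. Then $v_{i+\ell}=v_i$ and $c_{i+\ell}=\omega c_i$.

We start with (b). Suppose that five indices $1\le i_1<\dots<i_5\le\ell$ have the stated property, and put $i_6=i_1+\ell$. For each of these six indices $i$, write

$$n-v_i=u_i+\delta_it,\qquad u_i\in S,\quad\delta_i\in\{0,1\},$$

making the same choice for $i_1$ and $i_6$. Set $\lambda_i=c_i\,\varphi(u_i)\,\varphi(t)^{\delta_i}$, so that $\lambda_{i_6}=\omega\lambda_{i_1}$.

Let $i<j$ be consecutive in the list $i_1,\dots,i_6$. The five gaps in this list are positive and sum to $\ell$, so $j-i\le\ell-4$. The relation

$$n_{i+1}+\dots+n_j+u_j-u_i+(\delta_j-\delta_i)t=0$$

is a cycle of length at most $j-i+3\le\ell-1$. By the minimality of $\ell$ it is consistent, which means that $\lambda_j=\lambda_i$. Hence $\lambda_{i_6}=\lambda_{i_1}$, contradicting $\omega\ne1$.

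For (a), repeat the argument with four indices and all $\delta_i=0$. The gaps are now at most $\ell-3$, and the cycles have length $j-i+2\le\ell-1$. ∎

### B. Proof of Lemma 2

*Proof:* Write $H(z)=z^pH_0(z)$ with $H_0(0)\ne0$, and let $R$ be a large integer. Jensen's formula for $H_0$ on the disc $|z|\le R$ gives

$$q\sum_{0<|n|\le R}\log\frac R{|n|}\le\frac1{2\pi}\int_0^{2\pi}\pi LR|\sin\theta|\,d\theta+O(\log R).$$

The right side is $2LR+O(\log R)$. By Stirling's formula, the left side is $2q\log(R^R/R!)=2qR-O(\log R)$. Divide by $2R$ and let $R\to\infty$. ∎

### C. Proof of Theorem 2

We sample one trigonometric polynomial on two interlaced grids. Signals with few low frequencies are a known source of ambiguity (see, e.g., [9]). The point here is to prescribe their zeros.

**Lemma 3.** *Let $k\ge2$, $\rho\ge1$ and $k\rho<B$. There are probability vectors $x,y$ on $\mathbb Z_B$ that have the same $k$-deck, vanish exactly on $\{0,\dots,\rho-1\}$, and are not shifts of each other.*

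*Proof:* Let

$$p(u)=\prod_{j=0}^{\rho-1}\left(\cos\frac{\pi}{2B}-\cos\frac{2\pi(u-j-\frac14)}{B}\right).$$

Modulo $B$, the $j$-th factor vanishes at $j$ and $j+\frac12$, is negative between these points, and is positive elsewhere. The vectors $x(j)=p(j)$ and $y(j)=p(j+\frac12)$ are therefore nonnegative and have the required zeros.

Write $p(u)=\sum_{|n|\le\rho}p_n\,e(nu/B)$, where $p_\rho\ne0$. Since $2\rho<B$,

$$\hat x(n)=Bp_n,\qquad\hat y(n)=Bp_n\,e(n/(2B))\qquad(|n|\le\rho),$$

and both transforms vanish at all other residues. A sum of at most $k$ integers from $[-\rho,\rho]$ is divisible by $B$ only if it is zero. The extra phases thus cancel in (1), and the decks of orders $1,\dots,k$ agree. In particular, the total masses agree, and we normalize them to one.

A shift taking $x$ to $y$ must preserve their common interval of zeros, so it is trivial. But $\hat x(\rho)\ne\hat y(\rho)$. ∎

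*Proof of Theorem 2:* Put $B=k+1$. For (a), apply Lemma 3 with $\rho=1$. Both plans vanish on $(-1/B,1/B)$.

For (b), let $p(u)=\cos(\pi/B)-\cos(2\pi u/B)$, $x(j)=p(j-\frac12)$ and $y(j)=p(j)$. As in Lemma 3, the decks of $x$ and $y$ agree up to order $k$. We have $x\ge0$ and $x(0)=x(1)=0$, whereas $y(0)<0$.

Convolve both measures with a continuous probability density supported on $[-\eta/2,\eta/2]$, where $0<\eta<1/B$. Add a constant large enough to make both densities positive, and normalize by the common total mass. These operations multiply each Fourier coefficient at $n\ne0$ by the same factor in both plans, and they set the coefficient at $0$ to one. The $k$-decks therefore still agree.

The first plan has a flat interval of length $3/B-\eta$, which exceeds $r$ for small $\eta$. The second density has a strictly smaller minimum than the first, so the plans are not equivalent. ∎

### D. Proof of Theorem 3

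*Proof of (a):* The family $\mathcal P_r$ is weakly compact. Indeed, any sequence in it has a subsequence along which the plans, the centers of the flat intervals and their levels (which lie in $[0,1/r]$) all converge. Testing against continuous functions supported in the limiting arc shows that the limiting plan is flat there.

Let $M(\Lambda)$ be the $K$-deck, indexed by the zero-sum tuples $\mathbf n\in\mathbb Z^K$. Fix positive weights $w_{\mathbf n}$ with sum one, and let $\|M\|^2=\sum w_{\mathbf n}|M_{\mathbf n}|^2$. Both $M$ and $d$ are weakly continuous. By Theorem 1(a) and compactness, there is $\delta>0$ such that, for $\Lambda,\Lambda'\in\mathcal P_r$,

$$\|M(\Lambda)-M(\Lambda')\|\le3\delta\quad\Longrightarrow\quad d(\Lambda,\Lambda')\le\epsilon. \tag{4}$$

For each day, sum $e(-n_1\tau_1-\dots-n_K\tau_K)$ over all ordered $K$-tuples of distinct vehicles, where $\tau_1,\dots,\tau_K$ are their crossing times. The day shift cancels because $\mathbf n$ has zero sum. If the day has $N$ vehicles, the sum has $(N)_K=N(N-1)\cdots(N-K+1)$ terms. Its mean is thus $\gamma^KM_{\mathbf n}(\Lambda)$, and its second absolute moment is at most

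$$\mathbb E\big[(N)_K^2\big]=\sum_{j=0}^K\binom Kj^2j!\,\gamma^{2K-j}\le c_K\gamma^K,$$

where $c_K$ depends only on $K$. Average these sums over the days and divide by $\gamma^K$. The result $\tilde M$ satisfies

$$\mathbb E\|\tilde M-M(\Lambda)\|^2\le\frac{c_K}{m\gamma^K}.$$

Choose finitely many plans in $\mathcal P_r$ whose decks form a $\delta$-net of $M(\mathcal P_r)$, and output the one whose deck is nearest to $\tilde M$. If $\|\tilde M-M(\Lambda)\|\le\delta$, the deck of the output is within $3\delta$ of $M(\Lambda)$, and (4) applies. By Markov's inequality, $A=c_K/(\epsilon\delta^2)$ suffices. ∎

*Proof of (b):* There are non-equivalent plans $\Lambda,\Lambda'\in\mathcal P_r$ with the same $(K-1)$-deck. For $K\ge4$, use Theorem 2(a) and the inequality $2/K\ge r$. For $K=3$, place masses $(\frac23,\frac13)$ and $(\frac13,\frac23)$ at the points $0,\theta$, where $0<\theta<\min\{\frac12,1-r\}$.

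Draw the shifts independently and uniformly. A day with fewer than $K$ vehicles then has the same distribution under both plans. The total variation distance between the two data sets is at most

$$m\Pr(N\ge K)\le m\gamma^K/K!\le1/6.$$

Set $\epsilon_0=d(\Lambda,\Lambda')/3$. No output is within $\epsilon_0$ of both plans, so the two failure probabilities sum to at least $5/6$. One of them is at least $5/12$, and by averaging this also holds for some fixed shifts. ∎

### E. Proof of Theorem 4

*Proof of (a):* As a measure, a nonzero vector with $\rho$ consecutive zeros is non-uniform and has a flat interval of length $(\rho+1)/B$. A shift between two such measures is a whole number of bins. The zero vector is determined by its 2-deck. Theorem 1(a) therefore gives the upper bound.

The lower bound is trivial if $\lceil B/\rho\rceil\le3$. Otherwise it follows from Lemma 3 with $k=\lceil B/\rho\rceil-1$.

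Now let $\rho=2u-1$ and $B=qu$, so that $q=2B/(\rho+1)$. If $q\le3$, there is nothing to prove. If $q\ge4$, take the vectors of Lemma 3 with $q$ bins, one zero and $k=q-1$. Place them on every $u$-th bin of $\mathbb Z_B$. They now have $2u-1$ consecutive zeros and define the same measures as before, so $\kappa(B,\rho)\ge q$. ∎

For (b) we use two classical results. Tao [13] showed how the first yields sumset bounds, and our dimension count is in the same spirit. Let $\zeta=e(1/B)$.

- **Chebotarev's theorem** [13]. For prime $B$, every square submatrix of $(\zeta^{nj})_{n,j\in\mathbb Z_B}$ is invertible. Consequently, $|\operatorname{supp}x|+|\operatorname{supp}\hat x|\ge B+1$ for every $x\ne0$.
- **Kneser's theorem** [14]. Let $E,E'$ be finite nonempty subsets of an abelian group. If $E+E'$ is invariant under no nontrivial translation, then $|E+E'|\ge|E|+|E'|-1$.

*Proof of (b):* Let $k\ge3$. Suppose that $x,y$ each have $\rho$ consecutive zeros, have equal decks up to order $k$, and are not shifts of each other. We show that $(k-1)\rho<B$, which proves the claim.

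Both vectors are nonzero. After shifting each of them, we may assume that they vanish on $I=\{0,\dots,\rho-1\}$. Define $S\subseteq\mathbb Z_B$ and $\varphi$ as in Step I. Then $\varphi$ is not the restriction of a character of $\mathbb Z_B$. Chebotarev's theorem gives

$$|\operatorname{supp}x|\ge B+1-|S|,\qquad\text{and hence}\qquad|S|\ge\rho+1. \tag{5}$$

Let $\Gamma=\{(n,\varphi(n)):n\in S\}$, a symmetric subset of the group $\mathbb Z_B\times U(1)$ that contains the identity. Let $\Gamma_j$ be its $j$-fold sumset. It projects onto the $j$-fold sumset $jS$ of $S$. Cycles of length at most $k$ are consistent, so

$$(0,\lambda)\in\Gamma_k\quad\Longrightarrow\quad\lambda=1. \tag{6}$$

Put $h=\lfloor k/2\rfloor$. By (6), the projection $\Gamma_j\to jS$ is a bijection for $j\le h$.

With $\chi_n(i)=\zeta^{ni}$, define

$$V_j=\operatorname{span}\{(\chi_n,\lambda\chi_n):(n,\lambda)\in\Gamma_j\}\subseteq\mathbb C^B\times\mathbb C^B,\qquad d_j=\dim V_j.$$

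These spaces increase with $j$ and are invariant under simultaneous shifts of the two components. Under pointwise multiplication, $V_iV_j\subseteq V_{i+j}$. Moreover, $(x,y)\in V_1$, and $d_j=|jS|$ for $j\le h$.

Consider the nondegenerate bilinear form $\langle(f,g),(f',g')\rangle=\sum_i f(i)f'(i)-\sum_i g(i)g'(i)$. Evaluating it on the spanning vectors and using (6) shows that $V_h$ and $V_{k-h}$ are orthogonal. Hence

$$d_h+d_{k-h}\le2B. \tag{7}$$

The next three claims bound these dimensions from below.

*Claim 1. Restriction to $I$ maps $V_2$ onto $\mathbb C^I\times\mathbb C^I$.*

Otherwise some nonzero functional $(f,g)\mapsto\sum_{i\in I}(\alpha_if(i)+\beta_ig(i))$ vanishes on $V_2$. Put

$$\alpha(Z)=\sum_{i\in I}\alpha_iZ^{-i},\quad\beta(Z)=\sum_{i\in I}\beta_iZ^{-i},\quad X(Z)=\sum_{i=\rho}^{B-1}x(i)Z^i,\quad Y(Z)=\sum_{i=\rho}^{B-1}y(i)Z^i.$$

For $n\in S$, the expression

$$\alpha(Z)X(\zeta^nZ)+\varphi(n)\beta(Z)Y(\zeta^nZ)$$

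involves only the powers $Z^1,\dots,Z^{B-1}$. Each of its coefficients is the value of the functional on a cyclic shift of $(\chi_nx,\varphi(n)\chi_ny)\in V_2$. Here we use that indices which wrap around fall in $I$, where $x$ and $y$ vanish. The expression is therefore identically zero.

Since $X,Y\ne0$ and the functional is nonzero, both $\alpha$ and $\beta$ are nonzero. The rational function $Q=Y/X$ then satisfies

$$\varphi(n)Q(\zeta^nZ)=-\alpha(Z)/\beta(Z)=Q(Z)\qquad(n\in S),$$

where the last equality is the case $n=0$. Let $\nu$ be the order of $Q$ at $Z=0$. Comparing leading terms gives $\varphi(n)=\zeta^{-n\nu}$ on $S$. This is a character, a contradiction.

*Claim 2. For every $j\ge1$, $\ d_{j+1}\ge2\rho+\min\{|jS|,\,B+1-|S|\}$.*

By Claim 1, restriction to $I$ has rank $2\rho$ on $V_{j+1}$. Its kernel contains $(x,y)\cdot V_j$. The first components of this subspace form the span of $\{x\chi_n:n\in jS\}$. By Chebotarev's theorem, this span has dimension $\min\{|jS|,|\operatorname{supp}x|\}$. The claim follows from (5).

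*Claim 3. For $1\le j<h$, $\ |jS|\le B+1-|S|$.*

Let $\Delta$ be the group of translations that preserve $\Gamma_{j+1}$. Since $\Gamma_{j+1}$ contains the identity, $\Delta\subseteq\Gamma_{j+1}$. Also, $\Gamma_{j+1}$ projects injectively to $\mathbb Z_B$. If $\Delta$ were nontrivial, it would project onto $\mathbb Z_B$, because $B$ is prime. Then $\Gamma_{j+1}=\Delta$ would be the graph of a character extending $\varphi$, a contradiction. Kneser's theorem now gives $B\ge|\Gamma_{j+1}|\ge|jS|+|S|-1$.

Claims 2 and 3 show that $d_{j+1}\ge d_j+2\rho$ for $1\le j<h$. Therefore

$$d_h\ge|S|+2(h-1)\rho. \tag{8}$$

If $k=2h$, then (5), (7) and (8) give $B\ge d_h\ge(k-1)\rho+1$.

If $k=2h+1$, then (7) and Claim 2 give

$$2B\ge d_h+2\rho+\min\{d_h,\,B+1-|S|\}.$$

If the minimum is $d_h$, then $B\ge d_h+\rho\ge2h\rho+1$ by (5) and (8). Otherwise $B\ge d_h-|S|+2\rho+1\ge2h\rho+1$ by (8). In all cases $(k-1)\rho<B$. ∎

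The upper bounds hold for all real vectors, and the lower bounds use probability vectors. This proves the last assertion of Theorem 4.
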